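# Inferring Users' Choice Functions: A Superlinear Query Lower Bound for Directed Networks and Linear Query Sets for Random Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many queries are needed to infer the threshold or symmetric local functions of a synchronous dynamical system on a known $n$-node network. For maximum degree $\Delta$, a batch needs at least $\Delta+2$ queries, and Adiga et al. showed that $O(\Delta(\log\Delta)^{2.5})$ suffice on undirected graphs. We prove that on directed networks a linear number of queries is not enough. For $2\ln n\le\Delta\le n^{1/5}$, there are networks of in-degree at most $\Delta$ on which inferring thresholds takes $\Omega(\Delta\sqrt{\log n}/\log\log n)$ queries, even for adaptive randomized algorithms. A bound of the same form holds on sparse Erdős–Rényi graphs for batches chosen without seeing the graph. In contrast, $O(\Delta)$ batch queries suffice with high probability on every undirected edge-independent random graph whose edge probabilities are bounded away from 1 and whose maximum expected degree is at least $\exp((\ln\ln n)^3)$. For all undirected graphs we construct $O(\Delta\log\Delta)$ queries. Whether $O(\Delta)$ always suffice in that case remains open.

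## 1 Introduction

### 1.1 Motivation

In many models of social behavior, a user's next choice depends on how many of the user's contacts are currently active. Adiga, Kuhlman, Marathe, Ravi, Rosenkrantz and Stearns [1, 2] asked how to infer such choice functions by querying the system. A query sets the state of every node, and the response gives all states one step later. A batch of queries identifies all the functions exactly when it is *complete*, that is, when it shows each node every possible number of active inputs.

A single node of degree $\Delta$ needs $\Delta+2$ queries. The basic question is whether a whole network costs more than a constant times this. Every query acts on all nodes at once, but overlapping neighborhoods cannot be controlled separately. The upper bound of [2] is $O(\Delta(\log\Delta)^{2.5})$. That paper asks for better bounds and for an algorithm that constructs the queries. It also suggests that naive random sampling is a poor way to obtain complete sets.

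We show that a network can cost more than its hardest node by an unbounded factor. This happens in directed networks, such as follower networks, where each user attends to few others but may influence many. We also show that the extra cost disappears in a very broad class of undirected random networks, provided the queries are fitted to the graph.

### 1.2 Summary of Contributions

Write $\ell(n)=\sqrt{\ln n}/\ln\ln n$.

1. For large $n$ and $2\ln n\le\Delta\le n^{1/5}$, there is a directed network of in-degree at most $\Delta$ on which inferring thresholds takes $\Omega(\Delta\,\ell(n))$ queries (Theorem 3.3). This holds for adaptive randomized algorithms that know the network. Since $O(\Delta\log n)$ batch queries always suffice, the worst-case cost in this range is $\Delta(\log n)^{\Theta(1)}$. At $\Delta=\lceil2\ln n\rceil$ the lower bound is $\Delta^{3/2-o(1)}$, so the upper bound of [2] does not extend to bounded in-degree.

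2. For $2\ln n\le np\le n^{1/4}$, a query set chosen independently of the undirected graph $G(n,p)$ needs $\Omega(np\,\ell(n))$ queries to be complete with probability bounded away from zero (Theorem 3.4).

3. Every undirected graph with $\Delta\ge2$ has a complete query set of size $O(\Delta\log\Delta)$, which can be constructed in expected polynomial time (Proposition 4.1). This improves the bound of [2] and makes it constructive.

4. Suppose that undirected edges appear independently, each with its own probability of at most $1-\gamma$, and that the maximum expected degree is at least $\exp((\ln\ln n)^3)$. Then with high probability $O(\Delta\log(2/\gamma))$ batch queries suffice (Theorem 4.6). For fixed $\gamma$ this is optimal up to a constant factor. The probabilities need have no further structure. For example, the theorem applies to an *arbitrary* graph of large enough maximum degree after each edge is deleted with probability $0.01$.

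We do not close the gap between $\Delta+2$ and $O(\Delta\log\Delta)$ for worst-case undirected graphs.

### 1.3 Related Work

The query model comes from [1]. Its bounds were developed in [2] and in the journal paper [3], using colorings and probabilistic arguments. We know of no earlier lower bound that is superlinear in $\Delta$ when $n$ is polynomial in $\Delta$. Learning the graph together with the functions is studied in [16]. Learning directed networks from threshold dynamics is studied in [7], and threshold recovery in stochastic cascades in [8].

Our proofs borrow several ideas. Modular arguments give lower bounds for balancing families of vectors [4]. Lemma 3.1 combines successive disjoint bases, as in sparse connectivity certificates [13], with the theme of [5] that many linear bases yield a rich set of subset sums. Conditionally independent copies are a standard device in additive combinatorics. In Section 4, the hierarchy of spare copies is modeled on fault-tolerant constructions [9], and the rule that moves many scores at once resembles the Hebbian rule for associative memories [10].

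## 2 Preliminaries

### 2.1 Synchronous Dynamical Systems

A **synchronous dynamical system** consists of a graph $G$ on a set $V$ of $n$ nodes and a Boolean **local function** at each node. In an undirected graph, $N[v]$ consists of $v$ and its neighbors. In a directed graph, it consists of $v$ and its in-neighbors. All nodes update simultaneously, and node $v$ applies its function to the states in $N[v]$. We identify a configuration with the set $q\subseteq V$ of nodes in state 1. The **score** of $v$ under $q$ is $|q\cap N[v]|$.

### 2.2 Local Interaction Functions

A local function is **symmetric** if it depends only on the score. It is a **threshold function** with threshold $t_v$ if it equals 1 exactly when the score is at least $t_v$. Our lower bounds hold already for threshold functions, and our upper bounds hold for all symmetric functions.

### 2.3 Query Model

A query is a configuration, and its response is the next configuration. In **batch** mode all queries are submitted together. In **adaptive** mode they may depend on earlier responses. A query set is **complete** if it gives each node $v$ every score in $\{0,\dots,|N[v]|\}$. A complete set determines all symmetric local functions. Conversely, if $v$ never receives score $j$, then the thresholds $t_v=j$ and $t_v=j+1$ produce the same responses.

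### 2.4 Random Graphs and Cited Results

Let $P$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. The random graph $G(P)$ contains each edge $\{u,v\}$ independently with probability $P_{uv}$. Its adjacency matrix is $A_G=(a_{uv})$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

We use the Chernoff and Hoeffding bounds (Appendix A.1) and the following results.

**Theorem 2.1** (Olson [14]). *Every sequence of $2r+1$ vectors in $\mathbb F_3^r$ has a nonempty subsequence with sum zero.*

**Theorem 2.2** (Moser and Tardos [12]). *Consider events determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $d$ others, where $ep(d+1)\le1$. Then repeated resampling finds an assignment avoiding all the events, and the expected number of resamplings is at most linear in the number of events.*

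**Theorem 2.3** (Lu and Peng [11]). *If the largest row sum $d$ of $P$ satisfies $d/\ln^4n\to\infty$, then w.h.p. the spectral norm satisfies $\|A_G-P\|\le(2+o(1))\sqrt d$.*

## 3 A Superlinear Lower Bound

Consider a random neighborhood $X$ of size about $d$, and $Cd$ queries. For a typical value $j$, only $O(Cw)$ queries have scores within $w$ of $j$. We can make all these scores divisible by 3 by changing $O(Cw)$ elements of $X$. We do this so that the other scores move by only about $\sqrt{Cw}$, which is less than $w$ once $w$ is somewhat larger than $C$. No query then has score $j-1$ or $j$, if $j\equiv2\pmod 3$. Finally, we show that the modified neighborhoods are not too unlikely.

Throughout this section $n$ is large, $N\le n$, $\rho\le n^{-1/4}$ and $d=\rho N\ge\ln n$. The random set $X\subseteq[N]$ contains each element independently with probability $\rho$.

The first lemma confines the elements that must be changed to a small set.

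**Lemma 3.1.** *Let $1\le r\le\ln n$ be an integer. Assign to each $u\in[N]$ a vector $e(u)$ in an $\mathbb F_3$-space of dimension at most $r$, and write $e(Y)=\sum_{u\in Y}e(u)$. There is a set $R\subseteq[N]$ with $\rho|R|\le\ln^5n$ such that, with probability at least $1-n^{-2r}$:*

*(i) $|X\cap R|\le2\ln^5n$;*

*(ii) some $T\subseteq X\cap R$ with $|T|\le2r$ satisfies $e(X\setminus T)=0$.*

*Proof.* Let $M=\lceil3r\ln n/\rho\rceil$. Choose $(2r+1)M$ disjoint subsets of $[N]$ one after another. Each is a maximal set of unused elements whose vectors are linearly independent, and may be empty. Let $R$ be their union. Then $\rho|R|\le\rho r(2r+1)M\le\ln^5n$, and (i) fails with probability at most $e^{-\ln^5n/3}$.

Let $\mathcal V$ be the span of $\{e(u):u\notin R\}$. The span of each chosen subset contains $\mathcal V$. Divide the subsets into $2r+1$ groups of $M$. Suppose that the span of the elements of $X$ in some group does not contain $\mathcal V$. Then some linear functional vanishes on these elements but not on $\mathcal V$. Such a functional is nonzero on at least $M$ elements of the group, and $X$ avoids them all. This event has probability at most
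$$(2r+1)3^r(1-\rho)^M\le(2r+1)3^rn^{-3r}.$$
The two failure probabilities sum to at most $n^{-2r}$.

Assume that neither failure occurs, and put $y=-e(X\setminus R)\in\mathcal V$. Coefficients in $\mathbb F_3$ are $0,\pm1$, so group $i$ contains sets $Y_i,Y_i'\subseteq X$ with $y=e(Y_i)-e(Y_i')$. By Theorem 2.1, $\sum_{i\in I}e(Y_i')=0$ for some nonempty $I$. In the union $\bigcup_{i\in I}Y_i'$, replace one $Y_i'$ by $Y_i$. This gives $Y\subseteq X\cap R$ with $e(Y)=y$.

Now $T=(X\cap R)\setminus Y$ satisfies $e(X\setminus T)=0$. While $|T|>2r$, Theorem 2.1 lets us delete a nonempty zero-sum subset from $T$. □

Given a family $Q$ of subsets of $[N]$, we say that a set $Y$ has a **gap at $j$** if $d/2\le|Y|\le2d$ and no $q\in Q$ satisfies $|q\cap Y|\in\{j-1,j\}$. We exclude two values because a node's own state can add 1 to its score.

**Lemma 3.2.** *There is an absolute constant $c>0$ with the following property. If $|Q|\le c\,d\,\ell(n)$, then for some integer $j\in[2,d/2]$ the set $X$ has a gap at $j$ with probability at least $n^{-1/10}$.*

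*Proof.* Set
$$C=c\,\ell(n),\quad w=\lceil10^5C\ln C\rceil,\quad r=\lceil200Cw\rceil,\quad t=2r,\quad b=1400Ct,\quad K=(\ln n)^{8t}.$$
Then $t=O(C^2\ln C)$, so $\ln K=O(c^2\ln n)$. Fix $c$ so that $K\le n^{1/100}$. For large $n$ we also have $w\le t\le(\ln n)/4$ and $b+1\le\ln^2n$.

**Step 1: choosing $j$.** Let
$$Q_x(Y)=\{q\in Q:\ \big||q\cap Y|-j\big|\le x\}.$$
There are at least $d/7$ integers $j\equiv2\pmod3$ in $[2,d/2]$. For fixed $X$ and $x\ge1$, each query lies in $Q_x(X)$ for at most $3x$ of them. So the average of $|Q_x(X)|$ over these $j$ is at most $21Cx$. By Markov's inequality we can fix one such $j$ for which, with probability at least $0.79$,
$$|Q_w(X)|\le r\quad\text{and}\quad|Q_{7t}(X)|\le b.\tag{1}$$

For each $F\subseteq Q$ with $|F|\le r$, let $e_F(u)\in\mathbb F_3^F$ be the indicator vector of the queries in $F$ that contain $u$. Let $R_F$ be the set given by Lemma 3.1 for these vectors. There are at most $n^r$ such families $F$.

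Call $X$ **good** if (1) holds, $3d/4\le|X|\le5d/4$, and the conclusions of Lemma 3.1 hold for every such $F$. Then $X$ is good with probability at least $3/4$.

**Step 2: modifying $X$.** Sample $X$ conditioned on being good, and put $F=Q_w(X)$. By a fixed rule, choose $T\subseteq X\cap R_F$ with $|T|\le t$ such that $Z=X\setminus T$ has $e_F(Z)=0$. Split $T$ into sets $A$ and $B$ by placing each element in $A$ independently with probability $1/3$. Define the **record**
$$H=(F,\ Z,\ B,\ e_F(A)).$$
Given $H$, draw $A_1,A_2,A_3$ independently from the conditional distribution of $A$, and put
$$X_i=Z\cup B\cup A_i,\qquad X^*=Z\cup A_1\cup A_2\cup A_3.$$
Each pair $(H,A_i)$ is distributed as $(H,A)$. In particular, each $X_i$ is good and has $Q_w(X_i)=F$. Both $X_i$ and $X^*$ consist of $Z$ and at most $3t$ further elements. Hence their intersection sizes with any query differ by at most $3t$.

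**Step 3: the modified set has a gap.** Given $X$, the quantity $2|q\cap A|-|q\cap B|$ is a sum of at most $t$ independent mean-zero variables with values in $\{-1,2\}$. By Hoeffding's bound, its absolute value is at least $w/2$ with probability at most $2e^{-w^2/(18t)}\le2C^{-10}$. Since $b=O(C^3\ln C)$, the following holds with probability $1-o(1)$:
$$\big|\,2|q\cap A_i|-|q\cap B|\,\big|<w/2\qquad\text{for }i=1,2,3\text{ and all }q\in Q_{7t}(X_i).\tag{2}$$

Suppose that (2) holds and that $A_1,A_2,A_3$ are disjoint. Then $d/2\le|X^*|\le2d$, because $t\le d/4$. Suppose that some $q$ has $|q\cap X^*|\in\{j-1,j\}$. Then $q\in Q_{7t}(X_i)$ for every $i$, so (2) gives
$$\big||q\cap X^*|-|q\cap X_1|\big|=\big||q\cap A_2|+|q\cap A_3|-|q\cap B|\big|<w/2.$$
Therefore $q\in Q_w(X_1)=F$. But $e_F(X^*)=e_F(Z)+3e_F(A)=0$, so $|q\cap X^*|$ is divisible by 3. Neither $j-1$ nor $j$ is. Thus $X^*$ has a gap at $j$.

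**Step 4: comparing distributions.** Let $\mu$ be the original, unconditioned distribution of $X$, and let $\pi=\rho/(1-\rho)$. For disjoint $Y,S$ we have $\mu(Y\cup S)=\mu(Y)\pi^{|S|}$. For every $F$,
$$\sum_{S\subseteq R_F,\ |S|\le t}\pi^{|S|}\le(1+\pi|R_F|)^t\le(\ln n)^{6t}\le K.\tag{3}$$

Give each possible record $h$ the weight $\nu(h)=\mu(Z)\pi^{|B|}$. For a given $Z$, the family $F$ lies in $Q_{2t}(Z)$, which has at most $b$ members by (1). So there are at most $(b+1)^r3^r\le(\ln n)^{2t}$ choices for $F$ and $e_F(A)$. Together with (3), this gives $\sum_h\nu(h)\le K$.

Call $h$ **common** if $\Pr(H=h)\ge\nu(h)/(10K)$. Then $H$ is common with probability at least $0.9$. The pair $(H,A)$ determines $X$, so $\Pr(H=h,A=S)\le2\nu(h)\pi^{|S|}$. For common $h$ we obtain
$$\Pr(H=h,\ A_i=S_i\text{ for all }i)=\frac{\prod_i\Pr(H=h,A=S_i)}{\Pr(H=h)^2}\le800K^2\,\nu(h)\,\pi^{|S_1|+|S_2|+|S_3|}.\tag{4}$$

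First, sum (4) over all common $h$ and all triples in which two of the sets share an element. By (3), the result is at most
$$800K^2\cdot K\cdot3|R_F|_{\max}\,\pi^2K^3\le2400K^7\pi=o(1),$$
where $|R_F|_{\max}$ is the largest size of a set $R_F$. Let $\mathcal E$ be the event that $H$ is common, the $A_i$ are disjoint, and (2) holds. We have shown that $\Pr(\mathcal E)\ge1/2$.

Second, fix a set $Y$ and sum (4) over the outcomes in $\mathcal E$ with $X^*=Y$. Each term is at most $800K^2\mu(Y)\pi^{|B|}$, and is specified by $(F,S_1,S_2,S_3,B)$.

- The family $F$ lies in $Q_{4t}(Y)$. This set is contained in $Q_{7t}(X_1)$, so it has at most $b$ members. There are thus at most $K$ choices for $F$.
- Each $S_i$ is a subset of size at most $t$ of $Y\cap R_F$, which has at most $2\ln^5n+3t$ elements. There are at most $K$ choices for each.
- The sum of $\pi^{|B|}$ over $B$ is at most $K$, by (3).

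Hence $\Pr(\mathcal E,\ X^*=Y)\le800K^7\mu(Y)$. By Step 3, only sets $Y$ with a gap at $j$ occur. Their total $\mu$-measure is therefore at least $1/(1600K^7)\ge n^{-1/10}$. □

We now apply the lemma to networks.

**Theorem 3.3.** *There is an absolute constant $c_1>0$ such that the following holds for large $n$ and $2\ln n\le\Delta\le n^{1/5}$. There is a directed network with $n$ nodes and in-degree at most $\Delta$ on which every algorithm making at most $c_1\Delta\,\ell(n)$ queries fails, with probability at least $1/2-o(1)$, to infer some assignment of thresholds. The algorithm may be adaptive and randomized, and it knows the network.*

*Proof.* Let $c_1=c/2$, $d=\Delta/2$ and $m=\lfloor c\,d\,\ell(n)\rfloor$. Take $N=\lceil dn^{1/4}\rceil$ *sources* and $n-N$ *sinks*. Sources have no in-neighbors and threshold 1.

Each sink $v$ independently draws a set $X_v$ of sources, with inclusion probability $\rho=d/N$. Its set of in-neighbors is $X_v$ if $d/2\le|X_v|\le2d$, and a fixed set of $\lceil d\rceil$ sources otherwise. Its threshold $t_v$ is independent and uniform in $\{1,\dots,\lfloor d/2\rfloor+1\}$. Different values in this range give different functions.

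Fix a sequence $Q$ of $m$ subsets of the sources. Call a sink $v$ a *witness* for $Q$ if $t_v\le d/2$ and $X_v$ has a gap at $t_v$. By Lemma 3.2, each sink is a witness with probability at least $n^{-1/10}/(d/2+1)\ge n^{-0.3}$, independently. There are $2^{Nm}$ sequences $Q$, and $Nm\le n^{0.66}$. So the probability that some $Q$ has no witness is at most
$$2^{n^{0.66}}\exp(-n^{0.7}/2)=o(1).$$
Fix sets $X_v$ for which a $1-o(1)$ fraction of the threshold assignments have a witness for every $Q$.

Run a deterministic algorithm with at most $m$ queries on such an assignment. Let $Q$ consist of the restrictions of its queries to the sources, padded to length $m$. A witness $v$ for $Q$ never receives score $t_v$, whatever its own state. Increasing $t_v$ by 1 therefore gives another assignment in our range with the same transcript.

The algorithm is correct on at most one assignment per transcript. So it is correct on at most a $1/2+o(1)$ fraction of the assignments. Averaging over random choices extends this to randomized algorithms. □

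Ignoring edge directions, the same proof gives the same lower bound for inferring just the thresholds of the nodes of degree at most $\Delta$ in an undirected graph. The sources then have much larger degree, so this is not a superlinear bound in the maximum degree. For query sets chosen without seeing the graph, we do obtain such a bound.

**Theorem 3.4.** *Let $2\ln n\le np\le n^{1/4}$. A set of at most $c_1\,np\,\ell(n)$ queries chosen independently of $G(n,p)$ is w.h.p. incomplete for $G(n,p)$.*

*Proof.* Condition on the queries, and fix a set $S$ of $\lfloor\sqrt n\rfloor$ nodes. The sets $X_v=N[v]\setminus S$, for $v\in S$, are independent. Lemma 3.2 applies to them, with the queries restricted to $V\setminus S$ and with $d=(n-|S|)p\ge np/2$. So w.h.p. at least $n^{0.4}/3$ of them have a gap at $j$.

The expected number of edges inside $S$ is at most $n^{1/4}$. Hence w.h.p. some $v$ whose set has a gap has no neighbor in $S$. This node never receives score $j$, although $j\le|N[v]|$. □

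## 4 Complete Query Sets for Undirected Networks

We begin with bounds that hold for all graphs. Their proof is in Appendix A.2.

**Proposition 4.1.** *Suppose that $|N[v]|\le D$ for all $v$, where $D\ge5$.*

*(a) A directed or undirected graph has a complete query set of size $O(D\ln n)$.*

*(b) An undirected graph has a complete query set of size $O(D\ln D)$.*

*(c) In an undirected graph, for any $J\ge1$, there are $O(J\ln^2D)$ queries that give each $v$ all scores up to $\min(J,|N[v]|)$.*

*All three sets can be constructed in expected polynomial time.*

We now remove the logarithm for $G(P)$. We first build small query families that cover an interval of scores for most nodes. We then place $T$ independent copies side by side and add one spare copy, used twice. A node for which just one copy fails needs the spare in that copy's position. Different nodes need different positions. However, such nodes are rare, so two configurations can shift the spare to the right place for almost all of them. Each repetition of this step raises the failure probability to the power $3/2$, and multiplies the cost per score by only $1+O(1/T)$.

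### 4.1 Parameters and Pools

Let $P$ have entries at most $1-\gamma$. Put
$$d_v=\sum_uP_{vu},\qquad D=2\max_vd_v,\qquad J=D/\ln^2D,\qquad P(v,W)=\sum_{u\in W}P_{vu}.$$
Until the proof of Theorem 4.6, assume that $D\ge\exp((\ln\ln n)^3)$ and $\gamma\ge D^{-1/100}$.

Fix $k\le D$ and $\kappa\in[J/4,k/3]$. We treat the nodes with $k\le d_v<2k$, and write $s_v=d_v/k\in[1,2)$. Our aim is to give each of them every integer score in $[\kappa s_v,2\kappa s_v]$. With a large absolute constant $C_0$, define
$$\tau=\frac{D}{\gamma^2\kappa},\qquad g=C_0\ln(2\tau),\qquad h=\lceil5\ln\ln n\rceil,\qquad T_i=2^{i+2},$$
$$K_0=g,\qquad K_i=(T_i-2)K_{i-1},\qquad L_i=K_i\sqrt\kappa,\qquad p_i=\exp(-1.5^ig).$$
For $i\ge1$ these satisfy
$$\ln K_i\le\ln g+3i^2,\qquad K_i\ge2^ig\ge4T_i,\qquad K_{i-1}/T_i\ge2^ig/16.\tag{5}$$
The assumption on $D$ gives $K_h=\kappa^{o(1)}$ and $\ln n=\kappa^{o(1)}$. Also $p_h\le e^{-\ln^2n}$.

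Independently of $G$, place each node in at most one **pool**. It joins a pool of *nominal size* $\omega$ with probability $\omega/k$, independently of the other nodes. The pools are:

- $Y$ and $Z$, each of nominal size $\kappa/16$;
- $W_i$ and $W_i'$ for $1\le i\le h$, each of nominal size $\kappa/T_i$;
- $V_1,\dots,V_M$, where $M=\lceil9\kappa/L_h\rceil$, each of nominal size $L_h/4$.

The nominal sizes sum to at most $3\kappa\le k$. Call the pools **balanced** if, for every treated node $v$ and every pool $W$ of nominal size $\omega$, both $P(v,W)$ and $|N[v]\cap W|$ lie in $(1\pm\kappa^{-1/8})\omega s_v$. Every nominal size is at least $\sqrt\kappa/4$. So by the Chernoff bound, the pools are balanced except with probability smaller than any power of $1/n$. We call such probabilities **negligible**.

Let $R$ be the set of treated nodes outside $\bigcup_iW_i$. We construct queries for $R$. The remaining treated nodes are handled in the same way, using the pools $W_i'$.

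### 4.2 Blocks

A **block of level $i$** is a random pair $(Q,\Phi)$. Here $Q$ is a family of subsets of $Y\cup Z\cup W_1\cup\dots\cup W_i$, and $\Phi\subseteq R$ is a set of **flagged** nodes. Level 0 is supplied by the next lemma, proved in Appendix A.3.

**Lemma 4.2.** *There is a random family of $O(gL_0)$ subsets of $Y\cup Z$, chosen without reference to $G$, with the following property. For fixed $G$ and balanced pools, each $v\in R$ receives all integer scores in $[0,L_0s_v]$ with probability at least $1-p_0$.*

A level-0 block is such a family, and its flagged nodes are those that miss one of these scores.

To build a block of level $i\ge1$, abbreviate $T=T_i$, $W=W_i$, $K=K_i$ and $L=L_{i-1}$. Put
$$\omega=\frac\kappa T,\quad L'=\Big(1-\frac2T\Big)L,\quad\delta=\frac{L'}\omega,\quad\sigma=\frac L{10T},\quad\varphi=K^{-4},\quad\theta=\frac{K^{-20}}\tau,\quad n_v=|N[v]\cap W|.$$
Build independent blocks $(Q^j,\Phi^j)$ of level $i-1$, for $j=0,\dots,T$. Copy 0 is the spare.

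**Classifying nodes.** For $j\ge1$, a node $u\in W$ is **$j$-heavy** if $\sum_{v\in\Phi^j}P_{vu}>\theta D$. Let $U$ be the set of nodes of $W$ that are not $j$-heavy for any $j$.

A node $v\in R$ is **exposed to $j$** if $v\in\Phi^j$, or if $j\ge1$ and the $j$-heavy nodes account for more than a $\varphi$ fraction of $P(v,W)$. It is **active with label $j\ge1$** if $v\in\Phi^j$ and $v$ is exposed to no other index in $\{0,\dots,T\}$. An active node is **free** if $P(v,U)\ge\varphi P(v,W)$, and **bound** otherwise. Let $F$ be the set of free nodes.

**Steering.** Bound nodes are moved collectively. Set $x_u=0$ for $u\in U$. For other $u\in W$, set $x_u=j\delta$, where $j$ is the least index for which $u$ is $j$-heavy.

Free nodes are moved individually. For $z\in F$, define
$$\beta_z=\sum_{u\in U}a_{zu}(1-P_{zu}),\qquad b_{zu}=\frac{a_{zu}-P_{zu}}{\beta_z}\ \ (u\in U),\qquad b_{zu}=0\ \ (u\notin U).$$
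Then $\sum_{u\in N[z]}b_{zu}=1$. We need five conditions.

- **(C1)** $\beta_z\ge\gamma\kappa K^{-5}$ for all $z\in F$.
- **(C2)** $\sum_{z\in F}b_{zu}^2\le K^{-8}/\kappa$ for all $u$.
- **(C3)** $\sum_{z\in F\setminus\{v\}}\big(\sum_{u\in N[v]}b_{zu}\big)^2\le K^{-8}$ for all active $v$.
- **(C4)** The matrix $b=(b_{zu})$ has $\|b\|^2\le\tau K^{11}/\kappa$.
- **(C5)** Each bound node with label $j$ has at most $\omega/(10T^2)$ neighbors $u\in W$ with $x_u\ne j\delta$.

If one of these fails, we say that a **breakdown** occurs, and we continue with $b=0$.

For a free node $z$ with label $j$, let $y_z=j\delta n_z-\sum_{u\in N[z]\cap W}x_u$. Choose independent uniform signs $\varepsilon_z$, and put
$$\xi_u=\sum_{z\in F}\varepsilon_zy_zb_{zu}.$$
Let $\bar\xi_u$ be the point of $[-1/4,1/4]$ nearest to $\xi_u$.

**Queries.** Draw sets $S^1,\dots,S^T,S^+,S^-\subseteq W$. Each node $u$ independently joins $S^j$ with probability $\frac12+j\delta$, and joins $S^\pm$ with probability $\frac12+x_u\pm\bar\xi_u$. These are valid probabilities, because $T\delta\le T^2L/\kappa\le1/4$. The new family is
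$$Q=\{q\cup S^j:1\le j\le T,\ q\in Q^j\}\ \cup\ \{q\cup S^+,\ q\cup S^-:q\in Q^0\}.$$

**Flags.** For active $v$, define the interference and clipping errors
$$I_v=\sum_{z\in F\setminus\{v\}}\varepsilon_zy_z\sum_{u\in N[v]}b_{zu},\qquad E_v=\sum_{u\in N[v]\cap W}(\xi_u-\bar\xi_u).$$
The new block flags $v\in R$ if any of the following holds.

- **(F1)** $v$ is exposed to two different indices.
- **(F2)** For one of the $T+2$ sets $S$, the size $|N[v]\cap S|$ differs by more than $\sigma$ from its mean given the inclusion probabilities.
- **(F3)** $v$ is active and $\max(|I_v|,|E_v|)>\sigma$.

### 4.3 Analysis

Let $c_0(v)=0$ and $c_i(v)=c_{i-1}(v)+n_v/2+Ls_v/T+L's_v$, using the level-$i$ parameters.

**Lemma 4.3.** *Suppose that the pools are balanced and that no breakdown occurs while a level-$i$ block is built. Then each unflagged $v\in R$ receives all integer scores in $[c_i(v),\,c_i(v)+L_is_v]$.*

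*Proof.* We use induction on $i$. The case $i=0$ holds by definition. Let $v$ be unflagged and fix $j\in\{1,\dots,T\}$. We claim that $Q$ contains a copy that does not flag $v$, joined with a set $S$ for which
$$\big||N[v]\cap S|-n_v/2-j\delta n_v\big|\le4\sigma.\tag{6}$$

If $v\notin\Phi^j$, take $Q^j$ and $S^j$. Otherwise, since (F1) fails, $v$ is active with label $j$ and $v\notin\Phi^0$. We then use $Q^0$.

- If $v$ is free, take $S=S^{\varepsilon_v}$. We have $\sum_{u\in N[v]\cap W}\bar\xi_u=\varepsilon_vy_v+I_v-E_v$. So $|N[v]\cap S|$ has mean $n_v/2+j\delta n_v+\varepsilon_v(I_v-E_v)$.
- If $v$ is bound, take $S=S^+$. The mean is $n_v/2+\sum_{u\in N[v]\cap W}x_u+I_v-E_v$. By (C5), the sum differs from $j\delta n_v$ by at most $T\delta\omega/(10T^2)\le\sigma$.

In each case (6) follows, because (F2) and (F3) fail.

By balance, $|j\delta n_v-jL's_v|\le2TL\kappa^{-1/8}\le\sigma$. So $|N[v]\cap S|$ is within $5\sigma\le Ls_v/T$ of $n_v/2+jL's_v$. By induction, the chosen copy joined with $S$ gives $v$ all integer scores in
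$$[\,c_i(v)+(j-1)L's_v,\ c_i(v)+jL's_v\,].$$
These $T$ intervals are consecutive, and $TL'=L_i$. □

**Lemma 4.4.** *Fix $G$ and balanced pools. A level-$i$ block flags each $v\in R$ with probability at most $p_i$.*

*Proof.* The case $i=0$ is Lemma 4.2. For the inductive step, let $p=p_{i-1}$.

*Event (F1).* By Markov's inequality, each $u$ is $j$-heavy with probability at most $p/\theta$. A second application shows that $v$ is exposed to $j$ with probability at most
$$p+\frac p{\theta\varphi}\le2p\tau K^{24}.$$
Exposures to different indices are independent. So (F1) has probability at most $p^2\tau^2K^{50}/2$. By (5), for large $C_0$,
$$\ln(\tau^2K^{50})\le2\ln\tau+50\ln g+150i^2\le\tfrac12\,1.5^{i-1}g.$$
Thus (F1) has probability at most $p^{3/2}/2=p_i/2$.

*Event (F2).* By (5), $\sigma/\sqrt\kappa\ge2^ig/160\ge1$. Also $n_v\le\kappa$. By Hoeffding's bound, each of the $T+2$ deviations has probability at most $2e^{-2\sigma^2/\kappa}\le2e^{-2^ig}$.

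*Event (F3).* Condition on the $T+1$ copies, so that only the signs are random. We have $|y_z|\le T\delta n_z\le3TL\le4K\sqrt\kappa$. Conditions (C2)–(C4) hold for the matrix in use, including when $b=0$. Hoeffding's bound gives
$$\Pr(|I_v|>\sigma)\le2e^{-K^6/32},\qquad\Pr(\xi_u>1/4)\le e^{-K^6/512}.$$

For the clipping error, write $E_v=\Psi(\varepsilon)-\Psi(-\varepsilon)$, where
$$\Psi(\varepsilon)=\sum_{u\in N[v]\cap W}\max(\xi_u-1/4,\,0).$$
The function $\Psi$ is convex. Let $O=\{u\in N[v]\cap W:\xi_u>1/4\}$. A subgradient of $\Psi$ has coordinates $\partial_z\Psi=y_z\sum_{u\in O}b_{zu}$. By (C4), its squared norm is at most $16\tau K^{13}|O|$.

Let $\varepsilon^z$ be $\varepsilon$ with coordinate $z$ flipped. Convexity gives $\Psi(\varepsilon)-\Psi(\varepsilon^z)\le2|\partial_z\Psi(\varepsilon)|$. The Efron–Stein inequality (Appendix A.1) therefore yields
$$\operatorname{Var}\Psi\le2\,\mathbb E\sum_z(\partial_z\Psi)^2\le32\tau K^{13}\kappa\,e^{-K^6/512}.$$
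Since $\mathbb E[E_v^2]\le4\operatorname{Var}\Psi$, $\sigma^2\ge\kappa$ and $K\ge g$, we get $\Pr(|E_v|>\sigma)\le e^{-K}$.

Finally, $K\ge2^ig$. So (F2) and (F3) together have probability at most $2(T+4)e^{-2^ig}\le p_i/2$. □

This proof uses independence between copies, but none between nodes. That is why dense clusters in $P$ cause no difficulty. The randomness of the graph is needed in the next lemma.

**Lemma 4.5.** *Over the joint randomness of $G$, the pools and the construction of a level-$h$ block, the following event has negligible probability: $\|A_G-P\|\le2\sqrt D$ and a breakdown occurs.*

*Proof.* The construction has $\kappa^{o(1)}$ steps, so it suffices to consider one step, at level $i$. Fix pools for which all the weights $P(v,\cdot)$ satisfy the balance condition.

The flags of the $T+1$ copies depend only on their own random choices and on the edges between $R$ and $Y\cup Z\cup W_1\cup\dots\cup W_{i-1}$. Condition on these. This fixes $U$, $F$, $x$ and the labels. Since $W$ is disjoint from $R$ and from those pools, the variables $a_{vu}$ with $v\in R$ and $u\in W$ remain independent, with means $P_{vu}$. Each estimate below fails with negligible probability.

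Put $\Lambda=T\theta D$. Then
$$\kappa^{0.9}\le\Lambda\le\gamma^2\kappa K^{-19},\qquad\sum_{z\in F}P_{zu}\le\Lambda\quad\text{for all }u\in U.$$

*(C1).* For $z\in F$ we have $P(z,U)\ge\varphi\omega/2=\kappa^{1-o(1)}$. By the Chernoff bound, $z$ has at least $\varphi\omega/4$ neighbors in $U$. So $\beta_z\ge\gamma\varphi\omega/4\ge\beta$, where $\beta=\gamma\kappa K^{-5}$.

*(C2).* For $u\in U$, the sum $\sum_{z\in F}(a_{zu}-P_{zu})^2$ has mean at most $\Lambda$, so it is at most $2\Lambda$. Now use $2\Lambda/\beta^2\le2K^{-9}/\kappa$.

*(C3).* Condition also on the edges between $v$ and $W$. We may assume that $n_v\le\kappa$. The variables
$$\eta_z=\sum_{u\in N[v]\cap U}(a_{zu}-P_{zu}),\qquad z\in F\setminus\{v\},$$
are independent, and $\sum_z\mathbb E[\eta_z^2]\le\kappa\Lambda$. By Hoeffding's bound, $\eta_z^2\le\kappa\ln^2n$ for all $z$. By the Chernoff bound, $\sum_z\min(\eta_z^2,\kappa\ln^2n)\le2\kappa\Lambda$ except with probability $e^{-\Lambda/(3\ln^2n)}$. So the sum in (C3) is at most $2\kappa\Lambda/\beta^2\le2K^{-9}$.

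*(C4).* Apart from zero columns, $b$ is a submatrix of $A_G-P$ with each row divided by a number that is at least $\beta$. So $\|b\|^2\le4D/\beta^2=4\tau K^{10}/\kappa$.

*(C5).* Let $v$ be bound with label $j$. Any $u\in W$ with $x_u\ne j\delta$ lies in $U$ or is $j'$-heavy for some $j'\ne j$. These nodes have total weight at most
$$T\varphi P(v,W)\le3T\varphi\omega\le\omega/(20T^2).$$
The Chernoff bound gives (C5). □

We can now assemble the query set.

**Theorem 4.6.** *Let $0<\gamma\le1$. Suppose that $P$ has entries at most $1-\gamma$ and largest row sum at least $\exp((\ln\ln n)^3)$. Then w.h.p. $G(P)$ has a complete query set of size $O(\Delta\ln(2/\gamma))$, where $\Delta$ is its maximum degree and the implied constant is absolute. Given the graph and $P$, a randomized polynomial-time algorithm finds such a set w.h.p.*

*Proof.* By the Chernoff bound and Theorem 2.3, the following hold w.h.p.:

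- $D/3\le\Delta\le D-1$ and $\|A_G-P\|\le2\sqrt D$;
- $|N[v]|\le2J$ whenever $d_v\le3J/2$;
- $|N[v]|\le4d_v/3$ whenever $d_v>3J/2$.

If $\gamma<D^{-1/100}$, Proposition 4.1(b) proves the theorem. Assume otherwise.

For fixed $k$ and $\kappa$, build one level-$h$ block. By Lemmas 4.4 and 4.5, outside an event of negligible probability, the pools are balanced, no breakdown occurs and no node is flagged. By Lemma 4.3, each $v\in R$ then receives all integer scores in $[c_h(v),c_h(v)+L_hs_v]$, where
$$0\le c_h(v)\le(1+o(1))\kappa s_v/8+2hL_h\le\kappa s_v.$$

Join each query of the block with each of the $M+1$ sets $V_1\cup\dots\cup V_m$, for $0\le m\le M$. Each $V_m$ contains at most $L_h$ nodes of $N[v]$, and together they contain at least $2\kappa s_v$. So $v$ now receives all integer scores in $[\kappa s_v,2\kappa s_v]$. The number of queries is
$$(M+1)\cdot O(gL_0)\prod_{i=1}^h(T_i+2)=O\Big(g\kappa\prod_{i\ge1}\frac{T_i+2}{T_i-2}\Big)=O(g\kappa).$$
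Treating the nodes outside $R$ doubles this number.

Do this for every power of two $k\le D$ and every $\kappa\in\{k/3,k/6,k/12,\dots\}$ with $\kappa\ge J/4$. The total number of queries is
$$\sum_k\sum_\kappa O\Big(\kappa\ln\frac{2D}{\gamma^2\kappa}\Big)=O\Big(D\ln\frac2\gamma\Big).$$
Every node with $d_v>3J/2$ now receives all integer scores in $[J,2d_v/3]$. Add the $O(D)$ queries of Proposition 4.1(c). Then every node receives all scores up to $|N[v]|/2$. Adding the complement of each query makes the set complete. Every step of the construction takes polynomial time. □

For $G(n,p)$ with $2\exp((\ln\ln n)^3)\le np\le n^{1/4}$, Theorems 3.4 and 4.6 both apply. W.h.p. the smallest complete set has size $\Theta(\Delta)$, but a set chosen in advance must be larger by a factor of $\Omega(\ell(n))$. This gives a precise form to the suggestion in [2] that queries must be designed and not merely sampled.

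## 5 Future Research Directions

Two gaps remain. For directed networks in the range of Theorem 3.3, the worst-case number of queries lies between $\Omega(\Delta\,\ell(n))$ and $O(\Delta\log n)$. We expect the upper bound to be the truth. Our argument loses a square because it fixes the residues of about $C^2$ queries, although only about $C$ of them hit the target score.

For undirected graphs, the worst case lies between $\Delta+2$ and $O(\Delta\log\Delta)$. By Theorem 4.6, a superlinear example of large enough degree would be destroyed by deleting a random one percent of its edges. Removing the degree assumption from that theorem is as hard as the worst case, since among enough disjoint copies of a graph, one copy survives the deletions intact.

## A Appendix

### A.1 Concentration Bounds

We use the following standard inequalities; see [6, 15].

*Chernoff.* Let $S$ be a sum of independent variables in $[0,1]$, with mean $\mu$. For $0<\beta\le1$ we have $\Pr(|S-\mu|\ge\beta\mu)\le2e^{-\beta^2\mu/3}$. For $M\ge\mu$ we have $\Pr(S\ge2M)\le e^{-M/3}$.

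*Hoeffding.* Let $S$ be a sum of independent variables whose ranges have lengths $r_i$. Each of $\Pr(S-\mathbb ES\ge x)$ and $\Pr(S-\mathbb ES\le-x)$ is at most $\exp(-2x^2/\sum_ir_i^2)$.

*Efron–Stein.* Let $\Psi$ be a function of independent uniform signs. Then
$$\operatorname{Var}\Psi\le\frac12\sum_z\mathbb E\big[\max(\Psi(\varepsilon)-\Psi(\varepsilon^z),0)^2\big].$$

### A.2 Proof of Proposition 4.1

A query of *density* $p$ contains each node independently with probability $p$. It gives score $j$ to a node with $|N[v]|=s$ with probability $B_{s,j}(p)=\binom sjp^j(1-p)^{s-j}$.

If $p$ is uniform in $[0,1]$, Bayes's classical identity gives $\mathbb E[B_{s,j}(p)]=1/(s+1)$. So $\lceil4(D+1)\ln n\rceil$ independent queries with uniform densities miss a given pair $(v,j)$ with probability at most $n^{-4}$. A union bound proves (a).

For (c), let $p$ have probability density $1/(p\ln2D)$ on $[1/(2D),1]$. For $1\le j\le s\le D$,
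$$\int_0^1B_{s,j}(p)\frac{dp}p=\frac1j,\qquad\int_0^{1/(2D)}B_{s,j}(p)\frac{dp}p\le\frac1{2j}.$$
So $\mathbb E[B_{s,j}(p)]\ge1/(2J\ln2D)$ for $1\le j\le\min(J,s)$. Score 0 is supplied by the empty query.

Draw $m$ independent densities $p_1,\dots,p_m$. For (b), use the uniform distribution and $m=O(D\ln D)$. For (c), use the second distribution and $m=O(J\ln^2D)$. Choose the constants so that $\sum_lB_{s,j}(p_l)$ has mean at least $60\ln D$ for every required pair $(s,j)$. By the Chernoff bound, with probability at least $1/2$ all these sums are at least $30\ln D$. Repeat until this holds, and fix the densities.

Now draw one query of each density. A node $v$ misses a required score with probability at most $(D+1)D^{-30}$. This event depends only on the choices made for the nodes of $N[v]$, so it shares variables with at most $D^2$ other such events. Theorem 2.2 proves (b) and (c). ■

### A.3 Proof of Lemma 4.2

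Let $\omega=\kappa/16$, and let $a$ be a large absolute integer. We describe a family of $O(L_0)$ queries that succeeds for each $v$ with probability bounded below by an absolute constant. The union of $O(g)$ independent copies then fails with probability at most $e^{-g}=p_0$.

Each node of $Y$ independently joins at most one of the sets $Y_1,\dots,Y_a$, with probability $1/\omega$ for each. By balance, $\omega/2\le|N[v]\cap Y|\le3\omega$. So with probability at least $3^{-a}e^{-4a}$, every $Y_l$ contains exactly one node of $N[v]$. The unions $Y_1\cup\dots\cup Y_l$, for $0\le l\le a$, then give $v$ the scores $0,\dots,a$.

Let $r=\lceil\log_2(8L_0)\rceil$ and $m_i=2^i+1.5^i$. Each node of $Z$ independently joins at most one of $Z_0,\dots,Z_r$, and it joins $Z_i$ with probability $m_i/\omega$. This is possible because $\sum_im_i=O(L_0)=o(\omega)$. Put $\zeta_i=|N[v]\cap Z_i|$ and $\nu=|N[v]\cap Z|/\omega\in[1/2,3]$.

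The variable $a+\sum_{l<i}\zeta_l-\zeta_i$ has mean
$$a+\nu(1.5^i-3)\ge a-9+1.5^i/2,$$
and its variance is at most $\nu\sum_{l\le i}m_l\le12\cdot2^i$. By Chebyshev's inequality, the probability that it is negative for some $i$ is at most
$$\sum_{i\ge0}\frac{12\cdot2^i}{(a-9+1.5^i/2)^2}.$$
Since $1.5^2>2$, this sum is at most $1/4$ for large $a$. Also $\zeta_r$ has mean at least $4L_0$, so $\zeta_r\ge2L_0$ with probability at least $3/4$. These events are independent of the choices in $Y$.

Take all unions of a set $Y_1\cup\dots\cup Y_l$ with any subcollection of $Z_0,\dots,Z_r$. There are $(a+1)2^{r+1}=O(L_0)$ of them. With probability at least $3^{-a}e^{-4a}/2$, all the events above hold. In that case $\zeta_i\le a+\sum_{l<i}\zeta_l$ for every $i$. By induction on $i$, the scores then include every integer from 0 to $a+\sum_i\zeta_i$, which is at least $2L_0\ge L_0s_v$. ■
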